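\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The multiplicity penalty of one-sided global tests with correlated Gaussian endpoints, up to logarithmic factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global test asks whether a treatment improves at least one of $K$ endpoints. If the best nonnegatively weighted composite endpoint were known and had signal-to-noise ratio $\theta$, a sample size of order $1/\theta^2$ would suffice. We determine how much this must grow when the weights are unknown. We work in the Gaussian model with a known nonsingular correlation matrix. Power is required at every effect vector whose best composite has ratio at least $\theta$, including those with harm on some endpoints. Let $\delta$ be the expected number of endpoints that receive positive weight when the composite is fitted to pure noise. We prove that the minimax sample size over all valid tests is $\delta/\theta^2$, up to factors polylogarithmic in $K$ and in the inverse of the smallest eigenvalue of the correlation matrix. Within these factors, learning the weights on half of the trial and testing on the other half is optimal. For nonnegative correlations the eigenvalue plays no role. In general it cannot be omitted, since some nearly singular matrices need only order $\sqrt\delta/\theta^2$. For independent endpoints we find the exact order, $K/(\theta^2\log^3K)$.
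\end{abstract}

\noindent\textbf{Keywords:} global null hypothesis; multiple endpoints; data-adaptive weights; minimax testing; statistical dimension

\section{Introduction}

\subsection{Learned composite endpoints in global testing}

Trials in heterogeneous diseases often record several endpoints because nobody knows in advance which will respond. A weighted sum of the endpoints pools the evidence, and its power depends on how well the weights suit the true effects. \citet{zhou2026} propose learning nonnegative weights that maximize the estimated signal-to-noise ratio. They evaluate the learned composite by cross-validated targeted maximum likelihood estimation (CV-TMLE), and they suggest that this avoids a multiplicity penalty when there are many correlated endpoints.

Their asymptotic analysis leaves the cost of learning undetermined. To control Type~I error they shrink toward reference weights, and their Proposition~3 shows that the local power is then that of the reference composite.

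\subsection{The sample size question}

Suppose that some composite has signal-to-noise ratio $\theta$. How many patients are needed to demonstrate benefit when that composite is unknown? The answer has the form $\Pen(\Sigma)/\theta^2$, where $\Sigma$ is the correlation matrix of the endpoint estimators. We call $\Pen(\Sigma)$ the \emph{multiplicity penalty}. It is defined by optimizing over all valid tests, so it is the benchmark for CV-TMLE and for any successor.

\subsection{Why the usual bounds do not answer it}

For a point null hypothesis, detection can be much cheaper than estimation. The chi-square test detects a $K$-dimensional shift with order $\sqrt K$ observations, whereas finding its direction takes order $K$. One might therefore suspect that learning accurate weights is wasteful.

The null hypothesis of no benefit is different, because it allows any negative effects. Small benefits on some endpoints can hide among small harms on others. This is known to make testing hard for independent endpoints. With correlated endpoints the weights interact, and strong positive correlation makes the problem far easier. A general lower bound has to locate the hard part of an arbitrary correlation matrix.

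\subsection{Contribution and broader relevance}

Let $\delta(\Sigma)$ be the expected number of positive weights in the composite fitted to pure noise, and let $\lmin$ be the smallest eigenvalue of $\Sigma$. In the Gaussian model, with fixed error probabilities summing to at most $1/2$, Theorem~\ref{thm:main} states that
\[
 \frac{c\,\delta(\Sigma)}{\log^{12}(2K)\,\log^4(2K/\lmin)}\;\le\;\Pen(\Sigma)\;\le\;C\,\delta(\Sigma).
\]
The upper bound is elementary, and the lower bound is our main contribution. Since order $\delta/\theta^2$ patients suffice to learn nearly optimal weights, no valid test can guarantee detection with substantially fewer patients than learning takes, unless $\Sigma$ is extremely close to singular.

We also show what can and cannot be improved. For independent endpoints the penalty has exact order $K/\log^3K$, so a logarithmic loss is real (Theorem~\ref{thm:indep}). For nonnegative correlations the loss is at most of order $\log^4(2K)$, whatever $\lmin$ is (Proposition~\ref{prop:pos}). For general matrices some dependence on $\lmin$ is necessary (Proposition~\ref{prop:sing}).

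Any set of linearly independent linear inequalities on a Gaussian mean with known covariance can be written in our form. The results therefore also apply to tests of sign restrictions in regression and of moment inequalities in that model.

Section~2 reviews related work and Section~3 defines the problem. Section~4 gives tests that attain the upper bound. Section~5 proves the lower bound. Section~6 studies three correlation structures, and Section~7 concludes.

\section{Related work}

\subsection{Global testing methods}

\citet{obrien1984} combines endpoints with prespecified weights. Maximizing over a cone of weights gives the likelihood ratio statistics of \citet{kudo1963} and \citet{perlman1969}. Our $\delta$ is the mean of the associated chi-bar-square distribution, also called the statistical dimension of the cone \citep{amelunxen2014}. Its interpretation as an expected number of active coefficients goes back at least to \citet{meyer2000}. Many tests of inequalities gain power by discounting coordinates that appear negative \citep{hansen2005,andrews2010,cox2023}. Our lower bound limits what any such device can gain in the worst case.

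\subsection{Minimax testing}

For a point null against alternatives inside a convex cone, \citet{wei2019} characterize the radius of the likelihood ratio test. Its square is at most of order $\sqrt\delta$. Their reduction from a cone-valued null to a point null preserves the test statistic, but it does not retain the alternatives outside the cone of weights on which our main lower bound rests. Recent work on arbitrary sets of alternative directions also concerns a point null \citep{abdalla2026,blocks2027}.

The closest results are those of \citet{juditsky2002} on testing positivity, monotonicity and convexity, and of \citet{blanchard2018} on convex null hypotheses. For the orthant with independent noise, the latter place the squared radius between orders $K/\log^3K$ and $K$. Theorem~\ref{thm:indep} closes that gap. We know of no earlier characterization for a general covariance matrix. Our one-dimensional priors follow the moment matching method of these papers. That method, and the use of unbiased Hermite expansions in upper bounds, are also central to \citet{lepski1999} and \citet{cai2011}.

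\subsection{Combinatorial dimension}

Our proof finds many endpoints whose weights can be switched on and off in every pattern. The final counting step uses the argument of \citet{pajor1985} and the separating trees of \citet{mendelson2003}; see also \citet{alon2021}. General entropy bounds do not control the levels at which the switching occurs, and we need the lower level to be nearly zero. We obtain this from an extremal distribution of weights, which is the main new ingredient.

\section{Defining the statistical testing problem}

\subsection{Observed data and notation}

Let $\psi\in\R^K$, $K\ge2$, be the vector of standardized average treatment effects. With $n$ patients we observe
\begin{equation}\label{eq:model}
 X\sim N(h,\Sigma),\qquad h=\sqrt n\,\psi,
\end{equation}
where $\Sigma$ is a known positive definite correlation matrix.

For fixed $K$, this is the local limit of the standardized endpoint-specific TMLEs of \citet{zhou2026}. It is also exact, for every $n$ and $K$, in the following trial. Let $A\sim\mathrm{Bernoulli}(1/2)$, covariates $W$ and errors $\varepsilon\sim N(0,\Sigma/4)$ be independent, and let $Y=m(W)+(A-\tfrac12)\psi+\varepsilon$ with $m$ known. The sample mean of $2(2A-1)\{Y-m(W)\}$ is sufficient and has law $N(\psi,\Sigma/n)$. Our lower bounds thus hold in every model that contains this family.

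\subsection{Global null hypothesis and multiplicity penalty}

The global null is $H_0:h_k\le0$ for all $k$. For weights $\alpha\ge0$ put $\sigma_\alpha^2=\alpha^\top\Sigma\alpha$. With $\Delta^{K-1}$ the simplex, define the oracle signal-to-noise ratio
\[
 \theta(h)=\max_{\alpha\in\Delta^{K-1}}\frac{(\alpha^\top h)_+}{\sigma_\alpha}.
\]
Fix $\gamma,\beta>0$ with $\gamma+\beta\le1/2$. Let $\Pen(\Sigma)$ be the infimum of the numbers $\rho^2$ for which some test, possibly randomized, has size at most $\gamma$ on $H_0$ and power at least $1-\beta$ whenever $\theta(h)\ge\rho$. The minimax sample size for the alternatives $\theta(\psi)\ge\theta$ is then $\Pen(\Sigma)/\theta^2$, apart from rounding. Comparing $h=0$ with a multiple of one column of $\Sigma$ shows that $\Pen(\Sigma)\ge(z_{1-\gamma}+z_{1-\beta})^2\ge1$.

Throughout, $c$ and $C$ are positive constants that depend at most on $\gamma$ and $\beta$.

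\subsection{The effective number of endpoints}

Choose unit vectors $a_1,\dots,a_K\in\R^K$ with Gram matrix $\Sigma$, so that $X_k=h_k+\ip{a_k}{Z}$ with $Z\sim N(0,I)$. We identify weights $\alpha$ with the vector $w=\sum_k\alpha_ka_k$, whose length is $\sigma_\alpha$. Nonnegative weights form a cone $\cC$. Let $\Pi$ be the projection onto $\cC$, and let $D(y)$ be the number of positive weights in $\Pi y$.

When $h=0$ we have $\theta(X)=|\Pi Z|$, and if this is positive the maximizing weights are proportional to those of $\Pi Z$. Almost everywhere, the Jacobian of $\Pi$ is the orthogonal projection onto the span of the $a_k$ with positive weight. Stein's identity gives
\begin{equation}\label{eq:delta}
 \delta=\delta(\Sigma):=\E D(Z)=\E\ip{Z}{\Pi Z}=\E|\Pi Z|^2\in[\tfrac12,K].
\end{equation}

For $S\subseteq\{1,\dots,K\}$, let $\cC_S$ be the face of $\cC$ generated by $\{a_k:k\in S\}$, and let $P_S$ be the projection onto its span. For $k\in S$, let $r_k(S)\le1$ be the distance from $a_k$ to the span of $\{a_l:l\in S\setminus k\}$. This is the conditional standard deviation of $X_k$ given $X_{S\setminus k}$. On the span of $\cC_S$, the linear functional
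\[
 d_k(w)=r_k(S)\,\alpha_k
\]
has norm one. It is the signed distance from $w$ to the hyperplane $\alpha_k=0$.

\section{Tests that learn the weights}

Let $\hat\alpha(X)$ maximize $\alpha^\top X/\sigma_\alpha$ over the simplex. This is the unstabilized learning rule of \citet{zhou2026}. The \emph{supremum test} rejects if $\theta(X)>\sqrt\delta+\sqrt{2\log(1/\gamma)}$. The \emph{split test} divides the trial into halves, with independent statistics $X',X''\sim N(h/\sqrt2,\Sigma)$. It computes $\hat\alpha=\hat\alpha(X')$ and rejects if $\hat\alpha^\top X''/\sigma_{\hat\alpha}>z_{1-\gamma}$.

\begin{proposition}[Upper bound]\label{prop:upper}
Both tests have size at most $\gamma$ on $H_0$, and power at least $1-\beta$ whenever $\theta(h)^2\ge C\delta$. Moreover, if $\theta(\psi)>0$, the weights $\hat\alpha=\hat\alpha(X)$ satisfy
\[
 \E\bigl[\hat\alpha^\top\psi/\sigma_{\hat\alpha}\bigr]\ge\theta(\psi)-\sqrt{\delta/n}.
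\]
\end{proposition}

\begin{proof}
Under $H_0$ we have $\theta(X)\le|\Pi Z|$. This is a 1-Lipschitz function of $Z$ with mean at most $\sqrt\delta$, so Gaussian concentration bounds the size of the supremum test. The split test has size at most $\gamma$ conditionally on $X'$.

Suppose $\theta(h)>0$, and let $N\sim N(0,1)$ be the standardized noise of the oracle composite. Then
\[
 \theta(h)+N\;\le\;\hat\alpha^\top X/\sigma_{\hat\alpha}\;\le\;\hat\alpha^\top h/\sigma_{\hat\alpha}+|\Pi Z|.
\]
The first inequality gives the power of the supremum test, and taking expectations gives the last claim. Applied to $X'$, the display shows that the split statistic is at least $\theta(h)/\sqrt2+N+N''-|\Pi Z|$, where $N''$ is standard normal. The noise here has second moment at most $C\delta$, which gives the power of the split test.
\end{proof}

\section{Theoretical properties}

\subsection{Main result}

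Put $L=\lceil2\log(10K)\rceil$ and $\Lambda=\lceil2\log(10K/\lmin)\rceil$, so that $\Lambda\ge L\ge6$.

\begin{theorem}[Multiplicity penalty]\label{thm:main}
In model \eqref{eq:model}, for every $K\ge2$ and every positive definite correlation matrix $\Sigma$,
\[
 \frac{c\,\delta(\Sigma)}{L^{12}\Lambda^4}\;\le\;\Pen(\Sigma)\;\le\;C\,\delta(\Sigma).
\]
\end{theorem}

We first show that testing is hard if many weights can be switched on and off while the composite keeps a small variance. We then find a wide face of $\cC$ whose dimension is close to $\delta$. Finally, a variational argument turns the wide face into a switchable set.

\subsection{Switchable endpoints make testing hard}

\begin{lemma}[Two priors]\label{lem:priors}
Let $\ell\ge1$ be an integer and $x=1/(3\ell^{3/2})$. There are finitely supported distributions $\nu_0$ on $(-\infty,0]$ and $\nu_1$ on $(-\infty,0]\cup\{x\}$ such that
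\[
 \nu_1\{x\}\ge0.4,\qquad \int t_-\,d\nu_1(t)\le2\ell x,
\]
and the total variation distance between $\nu_0*N(0,v)$ and $\nu_1*N(0,v)$ is at most $e^{-\ell/2}$ for every $v\ge1$.
\end{lemma}

\begin{proof}
Let $B=\sqrt\ell/3=\ell^2x$ and $y_j=-B\{1-\cos(j\pi/\ell)\}/2$ for $0\le j\le\ell$. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that $p(x)=\sum_jc_jp(y_j)$ for all polynomials of degree at most $\ell$. Taking $p=1$, and then $p(y)=T_\ell(1+2y/B)$ with $T_\ell$ the Chebyshev polynomial, gives
\[
 \sum_jc_j=1,\qquad \sum_j|c_j|=T_\ell(1+2/\ell^2)\le\cosh2<4.
\]
Hence $m_0:=\sum_j(c_j)_+=1+\sum_j(c_j)_-<2.5$. Let $\nu_0$ put mass $(c_j)_+/m_0$ at $y_j$. Let $\nu_1$ put mass $1/m_0$ at $x$ and $(c_j)_-/m_0$ at $y_j$. Their first $\ell$ moments agree.

The barycentric weights of these nodes have absolute values proportional to $\frac12,1,\dots,1,\frac12$. Thus $|c_j|(x-y_j)\le2c_0x\le2m_0x$, which gives the bound on $\int t_-\,d\nu_1$.

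For $v=1$, expand the difference of the two mixture densities, divided by the standard normal density, in Hermite polynomials. The $j$th moments differ by at most $2B^j$. By Cauchy--Schwarz, the squared total variation distance is at most
\[
 \sum_{j>\ell}B^{2j}/j!\le\sum_{j>\ell}(e/9)^j\le e^{-\ell}.
\]
Adding noise cannot increase the distance.
\end{proof}

\begin{lemma}[Switchable sets]\label{lem:switch}
Let $\emptyset\ne J\subseteq S$, let $\ell\ge2\log(10|J|)$ be an integer, and let $0<b_k\le r_k(S)$ for $k\in J$. Let $\omega,R>0$. Suppose that for every $I\subseteq J$ there are weights $\alpha\ge0$, supported in $S$, with
\[
 \sigma_\alpha\le R,\qquad b_k\alpha_k\ge\omega\quad(k\in I),\qquad b_k\alpha_k\le\frac{\omega}{200\ell}\quad(k\in J\setminus I).
\]
Then $\Pen(\Sigma)\ge\omega^2|J|^2/(900R^2\ell^3)$.
\end{lemma}

\begin{proof}
Since $b_k\alpha_k\le d_k(w)\le\sigma_\alpha$, we have $\omega\le R$. For $|J|<30$ the claim follows from $\Pen\ge1$, so assume $|J|\ge30$.

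\emph{Step 1: The priors.}
For $i=0,1$, draw $t_k$, $k\in J$, independently from $\nu_i$. Set $h_k=b_kt_k$ on $J$ and $h_k=0$ on $S\setminus J$. Off $S$, set
\[
 h_{S^c}=\Sigma_{S^cS}\Sigma_{SS}^{-1}h_S-M_0\mathbf 1,
\]
with one constant $M_0$ large enough that these coordinates are negative under both priors. The prior with $i=0$ is supported in $H_0$.

\emph{Step 2: Indistinguishability.}
The conditional law of $X_{S^c}$ given $X_S$ does not depend on $t$, so it suffices to compare the laws of $X_S$. Change the law of one $t_k$ at a time, conditioning on the others. The law of $X_{S\setminus k}$ does not involve $t_k$. Given $X_{S\setminus k}$, the variable $X_k$ equals a known quantity plus $b_kt_k$ plus $N(0,r_k(S)^2)$ noise. By Lemma~\ref{lem:priors}, each change costs at most $e^{-\ell/2}$ in total variation. The total is at most $0.1$.

\emph{Step 3: Separation.}
Under the prior with $i=1$, let $I=\{k:t_k=x\}$. By the Hoeffding and Markov inequalities, with probability at least $0.8$ both $|I|\ge|J|/5$ and $\sum_k(t_k)_-\le20\ell x|J|$. The weights belonging to $I$ then satisfy
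\[
 \alpha^\top h\ge\omega x|J|\Bigl(\frac15-\frac1{10}\Bigr),
 \qquad\text{so}\qquad \theta(h)\ge\rho:=\frac{\omega x|J|}{10R}.
\]
A test with the required size and power at $\rho$ would give $1-\beta-0.2\le\gamma+0.1$. This contradicts $\gamma+\beta\le1/2$.
\end{proof}

Step~2 uses only the conditional variances, and needs no approximate independence of the endpoints.

\subsection{A wide face of large dimension}

Let $g(S)$ be the standard Gaussian measure of $\cC_S$ within its span.

\begin{lemma}[Wide face]\label{lem:wide}
If $\delta\ge8$, there are a set $S$ of size $s\ge\delta/(8L)$ and a point $w\in\cC_S$ such that $|w|^2\le4Ls$ and $d_k(w)\ge2^{-1/2}$ for all $k\in S$. For this set, $g(S)\ge(6\sqrt L)^{-s}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Penalized selection.}
Write $\Pi_S$ for the projection onto $\cC_S$, and define
\[
 V=\max_S\bigl\{|\Pi_SZ|^2-|S|/2\bigr\},\qquad
 \xi=\max_S\bigl\{|P_SZ|^2-2L|S|\bigr\}\ge0.
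\]
Taking $S$ to be the support of the weights of $\Pi Z$ and using \eqref{eq:delta} gives $\E V\ge\delta/2$. Also $\E e^{\xi/4}\le(1+\sqrt2e^{-L/2})^K\le e^{1/4}$, so $\E\xi\le1$. Fix a value of $Z$ with $V-2\xi\ge\delta/2-2\ge\delta/4$. Let $S$ attain $V$, and put $w=\Pi_SZ$.

\emph{Step 2: Distance from the boundary.}
Every weight of $w$ in $S$ is positive, since otherwise a smaller set would do better. Hence $w=P_SZ$. For $w'\in\cC_{S\setminus k}$,
\[
 |\Pi_{S\setminus k}Z|^2\ge|Z|^2-|Z-w'|^2=|w|^2-|w-w'|^2.
\]
Optimality of $S$ forces $|w-w'|^2\ge1/2$. Thus $\cC_S$ contains the ball of radius $2^{-1/2}$ about $w$ in its span, and $d_k(w)\ge2^{-1/2}$. Furthermore,
\[
 2\xi+\delta/4\le V\le|w|^2\le2Ls+\xi,
\]
which gives $s\ge\delta/(8L)$ and $|w|^2\le4Ls$.

\emph{Step 3: Gaussian measure.}
Put $w_0=w/(2\sqrt L)$, so that $|w_0|^2\le s$. The face contains $w_0+B$, where $B=\{y:|d_k(y)|\le(8L)^{-1/2}\text{ for all }k\in S\}$. Shifting a symmetric set by $w_0$ multiplies its Gaussian measure by at least $e^{-|w_0|^2/2}$. By the inequality of \citet{sidak1967}, the measure of an intersection of symmetric slabs is at least the product of their measures. Each slab has measure at least $0.278/\sqrt L$, and $0.278e^{-1/2}>1/6$.
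\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we may assume $\delta\ge8$, since $\Pen\ge1$. Set $\eta=1/\Lambda$ and $\tau=441L$.

\emph{Step 1: An extremal distribution of weights.}
For a set $S$ and $u\in(0,\infty)^S$, define
\[
 G(S,u)=(2\pi)^{-|S|/2}\int_{\cC_S}e^{-|w|^2/2-u^\top\alpha}\,dw,
 \qquad
 \Psi(S,u)=\tau^{|S|}\,G(S,u)\prod_{k\in S}u_k^\eta.
\]
Here $dw$ is Lebesgue measure on the span of $\cC_S$, and both quantities equal one for $S=\emptyset$.

If $w$ is standard Gaussian on this span, then $\alpha\sim N(0,\Sigma_{SS}^{-1})$. The precision matrix of any subvector of $\alpha$ is a Schur complement in $\Sigma_{SS}$, and has determinant at most one. Every subvector therefore has density at most one, which gives $G(S,u)\le\prod_k\min(1,1/u_k)$. Thus
\begin{equation}\label{eq:psiupper}
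 \Psi(S,u)\le\tau^{|S|}\prod_{k\in S}\min(u_k^\eta,u_k^{\eta-1})\le\tau^{|S|}.
\end{equation}
The middle expression tends to zero if any $u_k$ tends to zero or infinity, so $\Psi$ attains its maximum.

Let $S_0$, of size $s_0$, be the set from Lemma~\ref{lem:wide}, and take $u_k=\sqrt{\lmin}$ on $S_0$. Then $u_k^\eta\ge e^{-1/4}$ and $u^\top\alpha\le\sqrt{s_0}\,|w|$. Conditioning a standard Gaussian vector on a cone does not change the law of its length. Jensen's inequality therefore gives $G(S_0,u)\ge g(S_0)e^{-s_0}$, and
\[
 \Psi(S_0,u)\ge\Bigl(\frac{\tau}{6e^{5/4}\sqrt L}\Bigr)^{s_0}\ge\tau^{s_0/2}.
\]
From now on let $(S,u)$ maximize $\Psi$ over all sets and vectors. By \eqref{eq:psiupper},
\begin{equation}\label{eq:size}
 s:=|S|\ge s_0/2\ge\delta/(16L).
\end{equation}
Let $\nu$ be the distribution on $[0,\infty)^S$ with density proportional to $\exp(-\frac12\alpha^\top\Sigma_{SS}\alpha-u^\top\alpha)$. Write $\bar\alpha$ for its mean, and put $U_k=\alpha_k/\bar\alpha_k$.

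\emph{Step 2: Many weights are rarely small together.}
Compare $u$ with the vector having coordinates $(1+v_k)u_k$, where $v_k>-1$. Maximality gives
\[
 \E_\nu\exp\Bigl(-\sum_kv_ku_k\alpha_k\Bigr)\le\prod_k(1+v_k)^{-\eta}.
\]
Equality holds at $v=0$, so differentiation there yields $u_k\bar\alpha_k=\eta$. Take $v$ to be the indicator of $B\subseteq S$. By Markov's inequality,
\begin{equation}\label{eq:low}
 \nu\bigl(U_k<\tfrac12\text{ for all }k\in B\bigr)\le e^{\eta|B|/2}\,2^{-\eta|B|}\le e^{-\eta|B|/6}.
\end{equation}

\emph{Step 3: Many weights rarely stay away from zero together.}
Let $f_k$ be the marginal density of $U_k$ at zero. Integration by parts in $\alpha_k$ gives
\[
 f_k/\bar\alpha_k=(\Sigma_{SS}\bar\alpha)_k+u_k,
 \qquad
 \E_\nu\bigl[\alpha_k\{(\Sigma_{SS}\alpha)_k+u_k\}\bigr]=1.
\]
Consequently,
\begin{equation}\label{eq:parts}
 \sum_{k\in S}f_k=\bar\alpha^\top\Sigma_{SS}\bar\alpha+\eta s\ge\eta s,
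 \qquad \E_\nu\sigma_\alpha^2\le s.
\end{equation}
Marginals of log-concave functions are log-concave \citep{prekopa1973}. Hence $y\mapsto\log\nu(U_k>y\text{ for all }k\in B)$ is concave on $[0,\infty)$. It vanishes at zero and has right derivative $-\sum_{k\in B}f_k$ there, so
\begin{equation}\label{eq:high}
 \nu(U_k>y\text{ for all }k\in B)\le\exp\Bigl(-y\sum_{k\in B}f_k\Bigr).
\end{equation}
Integrating this for $B=\{k\}$ and using $\E_\nu U_k=1$ shows that $f_k\le1$. Define $S_*=\{k\in S:f_k\ge\eta/2\}$. By \eqref{eq:parts}, $\sum_{k\in S_*}f_k\ge\eta s/2$.

\emph{Step 4: These weights are large on the conditional noise scale.}
Let $\bar d_k=r_k(S)\bar\alpha_k$. Since $d_k(w)=\bar d_kU_k$ is the distance to the hyperplane containing $\cC_{S\setminus k}$, its density at zero is
\[
 \frac{f_k}{\bar d_k}=\frac{G(S\setminus k,u_{S\setminus k})}{\sqrt{2\pi}\,G(S,u)}
 \le\tau u_k^\eta\le\tau\Bigl(\frac{\eta}{\bar d_k}\Bigr)^\eta.
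\]
The first inequality is maximality under deletion of $k$. The second uses $u_k=\eta/\bar\alpha_k$ and $r_k(S)\le1$. For $k\in S_*$ it follows that
\begin{equation}\label{eq:dstar}
 \bar d_k\ge d_*:=\eta\,(2\tau)^{-1/(1-\eta)}\ge\frac{c}{\Lambda L},
\end{equation}
where the last inequality uses $\eta\le1/L$.

\emph{Step 5: Extracting a switchable set.}
Put $\epsilon=1/(400L)$ and $m=\epsilon\eta s/4$. For any partition $S_*=B_0\cup B_1$, one of the two parts has $\sum f_k\ge\eta s/4$. Since $f_k\le1$, inequalities \eqref{eq:low} and \eqref{eq:high} give
\begin{equation}\label{eq:cell}
 \nu\bigl(U_k<\tfrac12\text{ on }B_0,\ \ U_k>\epsilon\text{ on }B_1\bigr)\le e^{-m}.
\end{equation}

Let $Q$ be any event with $\nu(Q)>2e^{-m}$. We claim that for some $k\in S_*$, both
\[
 Q_0=Q\cap\{U_k\le\epsilon\}\quad\text{and}\quad Q_1=Q\cap\{U_k\ge\tfrac12\}
\]
have probability at least $\nu(Q)/(2K)$. If not, assign $k$ to $B_1$ when its $Q_0$ has smaller probability than this, and to $B_0$ otherwise. By a union bound, the event in \eqref{eq:cell} then contains at least half of the mass of $Q$, a contradiction.

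Say that $Q$ \emph{shatters} $J\subseteq S_*$ if, for every $I\subseteq J$, it contains a point with $U_k\ge1/2$ on $I$ and $U_k\le\epsilon$ on $J\setminus I$. Let $N(Q)$ be the number of shattered sets, including the empty set. For the split above,
\[
 N(Q)\ge N(Q_0)+N(Q_1).
\]
Indeed, a set shattered by either part omits $k$ and is shattered by $Q$. If both parts shatter it, then $Q$ also shatters its union with $\{k\}$. By induction on $j\ge1$, the inequality $\nu(Q)>2e^{-m}(2K)^{j-1}$ implies $N(Q)\ge2^j$.

If $m<L$, then \eqref{eq:size} gives $\delta\le C\Lambda L^3$, and the theorem follows from $\Pen\ge1$. Otherwise take $Q=\{\sigma_\alpha^2\le2s\}$, which has probability at least $1/2$ by \eqref{eq:parts}, and $j=\lfloor2m/L\rfloor\ge m/L$. Since $4(2K)^{j-1}\le(2K)^j<e^m$, we obtain $N(Q)\ge2^j$. At most $(K+1)^d$ sets have size at most $d$. Thus $Q$ shatters a set $J$ with
\[
 |J|\ge\frac{j\log2}{\log(K+1)}\ge\frac m{L^2}=\frac{s}{1600\,\Lambda L^3}.
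\]

\emph{Step 6: Conclusion.}
Apply Lemma~\ref{lem:switch} with $\ell=L$, $R^2=2s$, $\omega=d_*/2$ and $b_k=d_*/\bar\alpha_k$. By \eqref{eq:dstar}, $b_k\le r_k(S)$. Since $b_k\alpha_k=d_*U_k$, shattering supplies the required weights. Therefore
\[
 \Pen(\Sigma)\ge\frac{c}{\Lambda^2L^2}\cdot\frac{s^2}{\Lambda^2L^6}\cdot\frac1{sL^3}
 =\frac{c\,s}{\Lambda^4L^{11}},
\]
and \eqref{eq:size} completes the proof.
\end{proof}

\section{Studies of three correlation structures}

\subsection{Study 1: independent endpoints}

For independent endpoints $\delta=K/2$, and the optimal test improves on this by three logarithms.

\begin{theorem}[Exact order under independence]\label{thm:indep}
For every $K\ge2$,
\[
 \frac{cK}{\log^3K}\le\Pen(I_K)\le\frac{CK}{\log^3K}.
\]
If $\Sigma$ has condition number $\kappa$, then $\Pen(I_K)/\kappa\le\Pen(\Sigma)\le\kappa\,\Pen(I_K)$.
\end{theorem}

\begin{proof}
The lower bound is that of \citet{blanchard2018}. It follows from Lemma~\ref{lem:switch} with $J=S=\{1,\dots,K\}$, $\alpha=\mathbf 1_I$, $b_k=\omega=1$ and $R^2=K$. For the upper bound we may assume that $K$ is large, by Proposition~\ref{prop:upper}. Here $\theta(h)^2=\sum_k(h_k)_+^2$.

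\emph{Step 1: An estimable measure of benefit.}
Let $\zeta=\{(\log K)/12\}^{3/2}$ and
\[
 F(x)=\cosh\sqrt{\zeta x}-1=\sum_{i\ge1}\frac{(\zeta x)^i}{(2i)!}.
\]
Then $-2\le F(x)\le0$ for $x\le0$, and $F(x)\ge\zeta^2x^2/24$ for $x\ge0$. Let $\widehat F$ be the same series with $x^i$ replaced by the monic Hermite polynomial of degree $i$. It converges in $L^2(N(x,1))$ for every $x$. Under $N(x,1)$ it has mean $F(x)$ and variance $\sum_{j\ge1}F^{(j)}(x)^2/j!$.

Poisson's integral for Bessel functions gives, for $j\ge1$,
\[
 F^{(j)}(x)=\frac{\zeta^jj!}{(2j)!}\,\E\cosh\bigl(V_j\sqrt{\zeta x}\bigr),
\]
where $V_j$ has density proportional to $(1-v^2)^{j-1}$ on $[-1,1]$. The expectation is at most $1+F(x)_+$ in absolute value. The variance is therefore at most
\[
 \{1+F(x)_+\}^2\sum_{j\ge1}\frac{\zeta^{2j}}{(j!)^3}
 \le\{1+F(x)_+\}^2e^{3\zeta^{2/3}}=\{1+F(x)_+\}^2K^{1/4}.
\]

\emph{Step 2: Size and power.}
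Reject if $\sum_k\widehat F(X_k)\ge K$ or $\max_kX_k>2\sqrt{\log K}$. By Chebyshev's inequality and a union bound, the size is at most $K^{-3/4}+K^{-1}$.

Suppose $\theta(h)^2\ge144K/\zeta^2$. If some $h_k>3\sqrt{\log K}$, the second criterion rejects with probability at least $1-K^{-1/2}$. Otherwise $1+F(h_k)_+\le K^{1/2}$ for every $k$. Put $H=\sum_kF(h_k)_+\ge6K$. The sum has mean at least $H-2K\ge K+H/2$ and variance at most $K^{3/4}(K+H)$. It falls below $K$ with probability at most $K^{-1/4}$.

\emph{Step 3: Comparison.}
Let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma$. Adding independent noise converts covariance $\lmin I$ to $\Sigma$, and $\Sigma$ to $\lambda_{\max}I$. Each conversion divides $\theta(h)^2$ by at most $\kappa$, which proves the last claim.
\end{proof}

\subsection{Study 2: nonnegatively correlated endpoints}

Let $M=1/\min_{\alpha\in\Delta^{K-1}}\sigma_\alpha^2$ be the largest variance reduction obtainable by averaging endpoints.

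\begin{proposition}[No eigenvalue factor]\label{prop:pos}
If all entries of $\Sigma$ are nonnegative, then $\delta\le CM\log(2K)$ and
\[
 \Pen(\Sigma)\ge\frac{cM}{\log^3(2M)}.
\]
In particular, $c\,\delta/\log^4(2K)\le\Pen(\Sigma)\le C\delta$.
\end{proposition}

\begin{proof}
The first claim follows from $\theta(X)\le\sqrt M\max_k(X_k)_+$ at $h=0$.

For the second, draw $d=\lceil M/8\rceil$ indices independently from the variance-minimizing weights. The sum of their correlations over ordered pairs of distinct draws has mean $d(d-1)/M\le d/8$. For some outcome, at least $3d/4$ of the draws therefore have total correlation at most $1/2$ with the other draws. These draws are distinct endpoints, and we call their set $J$. By Gershgorin's theorem, the eigenvalues of $\Sigma_{JJ}$ lie in $[1/2,3/2]$. Apply Lemma~\ref{lem:switch} with $S=J$, $\alpha=\mathbf 1_I$, $b_k=\omega=2^{-1/2}$, $R^2=3|J|/2$ and $\ell=\lceil2\log(10|J|)\rceil$.
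\end{proof}

For example, suppose the endpoints form $q$ independent clinical domains, with correlations at least $\varrho>0$ within each domain. Then $q\le M\le q/\varrho$. For fixed $\varrho$, the penalty is the number of domains up to logarithmic factors.

If all correlations equal $1/2$, then $M<2$ and $\delta\le C\log K$. Now put $h_k=\sqrt{(\log K)/2}$ at one uniformly chosen endpoint and zero elsewhere. Even with the common noise factor removed, the chi-square divergence from $h=0$ is $(K-1)/K$, so the total variation distance is below $1/2$. Hence $\Pen(\Sigma)\ge(\log K)/2$. Thus $\Pen/\delta$ has order one in this example and order $\log^{-3}K$ under independence.

\subsection{Study 3: nearly singular correlation matrices}

\begin{proposition}[Role of the smallest eigenvalue]\label{prop:sing}
Every positive definite correlation matrix satisfies $\Pen(\Sigma)\ge c\sqrt\delta/L^{5/2}$. For every $K\ge2$ there is one with $\delta\ge K-1$ and $\Pen(\Sigma)\le C\sqrt K$.
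\end{proposition}

\begin{proof}
Define $\mu$ by $\ip{a_k}{\mu}=h_k$. Observing $X$ is equivalent to observing $\mu+Z$, and $\theta(h)=|\Pi\mu|$.

\emph{Step 1: The lower bound.}
Since $\Pen\ge1$, we may assume that $\delta$ exceeds a large multiple of $L^3$. Take $S$ and $w$ from Lemma~\ref{lem:wide}, so that $s$ exceeds a large multiple of $L^2$. Let $\mu=vZ'$, where $Z'$ is standard Gaussian on the span of $\cC_S$ and $v^4=1/(20s)$. The chi-square divergence from $\mu=0$ is $(1-v^4)^{-s/2}-1$, so the total variation distance is below $0.1$. With probability at least $0.8$,
\[
 \max_{k\in S}|d_k(Z')|\le\sqrt L,\qquad \frac s2\le|Z'|^2\le2s,\qquad \ip{w}{Z'}\ge-\frac{s}{4\sqrt{2L}}.
\]
On this event $y=w+Z'/\sqrt{2L}$ belongs to $\cC_S$, and $\theta(h)\ge\ip y\mu/|y|\ge cv\sqrt s/L$. As in Lemma~\ref{lem:switch}, $\Pen\ge c\sqrt s/L^2$.

\emph{Step 2: The example.}
Let $v_k=\pm(k,k^2,\dots,k^K)$. Every minor of the matrix with these columns is nonzero. We can therefore choose the signs so that the first coordinate vector is a strictly positive combination of the $v_k$. Let $a_k$ be the unit vector in the direction of $\mathrm{diag}(1,t,\dots,t^{K-1})v_k$, and let $t\to\infty$. Every point with positive first coordinate eventually belongs to $\cC$, so $\liminf\delta\ge K-1/2$. The nonzero minors also imply that each $P_S$ converges to the projection onto the last $|S|$ coordinates.

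\emph{Step 3: A valid test.}
Let $T=|\Pi(\mu+Z)|^2-D(\mu+Z)$. Under $H_0$ we have $\ip{\Pi(\mu+Z)}{\mu}\le0$, so
\[
 T\le\ip{\Pi(\mu+Z)}{Z}-\operatorname{div}\Pi(\mu+Z).
\]
For Lipschitz $\varphi$, the second order Stein identity \citep{bellec2021} states that
\[
 \E\{\ip{\varphi(Z)}Z-\operatorname{div}\varphi(Z)\}^2=\E|\varphi(Z)|^2+\E\operatorname{tr}\{(\nabla\varphi(Z))^2\}.
\]
For $\varphi=\Pi(\mu+\cdot)$ under $H_0$, the right side is at most $2K$. Rejecting when $T>\sqrt{2K/\gamma}$ thus has size at most $\gamma$.

\emph{Step 4: Its power.}
We claim that, for a suitable $C$ and all large $t$, the power is at least $1-\beta$ whenever $|\Pi\mu|^2\ge C\sqrt K$. Suppose this fails along $t_i\to\infty$ at points $\mu_i$, and put $\rho_i=|\Pi\mu_i|$. The convex functions
\[
 H_i(z)=\tfrac12|\Pi(\mu_i+z)|^2-\tfrac12\rho_i^2-\ip{\Pi\mu_i}{z}
\]
have 1-Lipschitz gradients and vanish to first order at zero. Along a subsequence, they and their gradients converge locally uniformly to a function $H$ and its gradient.

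By Step~2, the Hessian of $H_i$ differs by a uniform $o(1)$ from the diagonal matrix with entries $p_{ij}(z)=\mathbf 1\{D(\mu_i+z)>K-j\}$. Hence $H(z)=\sum_j\phi_j(z_j)$, with $\phi_j$ convex and $\phi_j(0)=\phi_j'(0)=0$, and $p_{ij}\to\phi_j''$ weak-$*$ in $L^\infty$. Jacobian minors of uniformly Lipschitz maps converge weak-$*$ when the maps converge locally uniformly \citep[Chapter~8]{dacorogna2008}. Since $p_{ij}p_{il}=p_{ij}$ for $j<l$, the principal minors of order two give
\[
 \phi_j''(z_j)\,\phi_l''(z_l)=\phi_j''(z_j)\quad\text{almost everywhere}.
\]
So there is an index $j$ such that $\phi_l''=0$ for $l<j$ and $\phi_l''=1$ for $l>j$. It follows that $2H(z)\ge\sum_{l>j}z_l^2$, and that $D(\mu_i+Z)\le K-j+1$ with probability tending to one. Therefore
\[
 T\ge\rho_i^2+2\ip{\Pi\mu_i}{Z}+\sum_{l>j}(Z_l^2-1)-1-o_P(1).
\]
The two random terms have mean zero and total variance at most $4\rho_i^2+2K$. For large $C$, Chebyshev's inequality gives power at least $1-\beta/2-o(1)$, a contradiction.
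\end{proof}

\section{Conclusion}

In the Gaussian model, the worst-case cost of not knowing the best composite is the expected number of endpoints that a fitted composite uses under pure noise. This holds up to factors polylogarithmic in $K$ and $1/\lmin$. Learning the weights on separate data removes the multiplicity adjustment from the critical value, but the cost reappears in the sample size. Within those factors no other valid test avoids it, which gives a minimax justification for learning the weights.

Three limitations remain. First, the logarithmic powers in Theorem~\ref{thm:main} are not optimized. They are large, so the theorem describes growth with many endpoints and is not a numerical design rule for a small trial. Second, the hard alternatives mix benefit with harm. If harm can be excluded in advance, the penalty can be much smaller, of order $\sqrt K$ for independent endpoints \citep{wei2019}. Third, we treat $\Sigma$ as known. The lower bounds remain valid when it is unknown, but matching them with an estimated covariance and a growing number of endpoints requires further work.

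\end{document}
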